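\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,a4wide}
\usepackage[shortlabels]{enumitem}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\E}{\mathbb E}
\newcommand{\M}{\mathcal M}
\newcommand{\eps}{\varepsilon}
\renewcommand{\phi}{\varphi}
\newcommand{\pair}[2]{\langle #1,#2\rangle}
\newcommand{\dd}{\,\mathrm d}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\sign}{sign}

\begin{document}

\title{Sample spaces for Gaussian random fields\\ on Banach spaces without a separable predual}
\author{Claude}
\date{Autonomous unpublished manuscript}
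\maketitle

\begin{abstract}
Korolev, Latz and Sch\"onlieb showed that if a Banach space has a predual with a basis, then all its Gaussian series with summable variances lie in one larger Banach space, a weak* completion. We replace the assumption on the predual by an integrability condition on a separating family of functionals, which may be uncountable. In their setting, we also strengthen the weak* norm to an exponential Orlicz norm. Our condition is necessary for spaces of Radon measures and of continuous functions on compact spaces, for rearrangement-invariant spaces over atomless probability spaces, and for spaces with an unconditional basis. It is necessary for every Banach space if the associated moment bound is also required when the directions in the series depend on the past noise. For continuous functions, and for H\"older functions on a cube, our norms are the strongest possible up to an arbitrarily small change of the Orlicz exponent.
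\end{abstract}

\section{Introduction}

A Gaussian random field is usually sampled by expanding its covariance and attaching an independent normal variable to each term. In a Hilbert space, the resulting series converges as soon as the variances are summable. In spaces of measures or H\"older functions it may diverge, and the samples have to be placed in a larger space. One would like to choose this space once, independently of the covariance. We study when this is possible and how strong the norm of the larger space can be.

\paragraph{Background.}
Let $U$ be a real Banach space and let $\xi_1,\xi_2,\ldots\sim\mathrm N(0,1)$ be independent. We consider the series
\begin{equation}\label{eq:theta}
\theta:=\sum_{i=1}^\infty\lambda_i^{1/2}\xi_i\phi_i,\qquad \lambda_i\ge0,\quad \phi_i\in U,\quad\|\phi_i\|\le1,
\end{equation}
which has the covariance $\sum_i\lambda_i\phi_i\otimes\phi_i$. Throughout, $1<p\le2$ and $q:=p/(p-1)\ge2$. The series is called \emph{$p/2$-nuclear} if $\sum_i\lambda_i^{p/2}<\infty$. The main case is the \emph{nuclear} one, $p=q=2$.

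\begin{definition}
An \emph{enlargement} of $U$ is a Banach space $V$ together with a bounded injective linear map $U\to V$, which we treat as an inclusion. It is a \emph{$p$-sample space} for $U$ if every $p/2$-nuclear series \eqref{eq:theta} converges in $V$ almost surely.
\end{definition}

Suppose that $U$ has a separable predual. Let $(\eta_i)$ be dense in the unit sphere of the predual and let $\beta_i>0$ have sum one. The weak* completion $U_*$ is the completion of $U$ under
\begin{equation}\label{eq:weakstar}
\|u\|_{U_*}:=\sum_i\beta_i|\pair{\eta_i}{u}|.
\end{equation}
Our starting point is the following result.

\begin{theorem}[Korolev, Latz and Sch\"onlieb {\cite[Thm.~3.3, Prop.~3.4]{KLS}}]\label{thm:KLS}
Let $U$ have the approximation property and a predual with a basis. If $\sum_i\lambda_i<\infty$, then $\theta\in U_*$ almost surely. If $\sum_i\lambda_i^{1/2}<\infty$, then $\theta\in U$ almost surely.
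\end{theorem}

The norm \eqref{eq:weakstar} requires countably many functionals that separate points. It is therefore not available for measures on a non-metrisable compact space, or for the bidual $C^{**}([0,1])$, which appears in \cite[Sec.~4.3]{KLS}. In \cite[Sec.~5]{KLS} it is asked whether nuclear series lie in $U$ itself when $U$ has a second predual, as this bidual and the H\"older spaces do.

\paragraph{Selected previous work.}
The space $U$ is its own $p$-sample space exactly when it has type $p$, by Hoffmann-J{\o}rgensen and Pisier \cite{HJP}; see Linde, Tarieladze and Chobanyan \cite{LTC} for the formulation with nuclear covariances. This already gives a negative answer to the question just mentioned. A single covariance and a given norm are covered by Talagrand's majorising measure theorem \cite{Tal}, and recent results for concrete function spaces can be found in \cite{AGV,KS}. Sample spaces for measures are closely related to uniform Donsker classes \cite{GZ}. These works test a given norm. We ask whether a suitable norm exists, and we compare all suitable norms.

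Two ingredients of our existence theorem are classical: the exponential integrability of random series over a probability space \cite{MP,LT}, and the test for boundedness of a Gaussian sequence through sums $\sum_n\exp(-a/\sigma_n^2)$ \cite{VTC}. For the converse results we use the projections of Amir and Lindenstrauss \cite{AL}. They were combined with uniform convexity and smoothness in \cite{JTZ,FGHZ} to produce coordinate systems. Our theorem on continuous functions is modelled on Pisier's domination theorem for $(r,1)$-summing operators \cite{Pis}, and is a quantitative form of the control measure theorem of \cite{BDS}. Strictly positive measures play a similar role in renorming theory \cite{Ryc}. To our knowledge, the characterisations below are new.

\paragraph{Our contributions.}
\begin{itemize}[noitemsep]
\item We construct a $p$-sample space whenever some separating family of functionals $\eta_\gamma$ of norm at most one, and some measure $\mu$ of possibly infinite mass, satisfy
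\[
\sup_{\|u\|\le1}\int\exp\big(-|\pair{\eta_\gamma}{u}|^{-q}\big)\dd\mu(\gamma)<\infty
\]
(Theorem~\ref{thm:main}). In the setting of Theorem~\ref{thm:KLS}, this replaces the $L^1$ norm \eqref{eq:weakstar} by an $\exp L^q$ norm.
\item For every Banach space, the condition follows from the corresponding moment bound for predictable directions $\phi_i$. For $p<2$ the two are equivalent (Theorem~\ref{thm:converse}).
\item We decide exactly when the classical spaces have a sample space, and in each case our condition is necessary. For a compact Hausdorff space $K$, the space $\M(K)$ has one if and only if every Radon probability measure on $K$ is separable. The space $C(K)$ has one if and only if $K$ carries a Radon probability measure of full support. For rearrangement-invariant spaces over a non-separable atomless probability space, the threshold is an iterated logarithm. The bidual $C^{**}([0,1])$ has no sample space at all.
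\item On $C(K)$, and on H\"older spaces of exponent $0<\alpha<1$ over a cube, the norm of \emph{every} $p$-sample space is dominated by the $\exp L^s$ norms of one probability measure, for all $s>q$ (Theorem~\ref{thm:CK} and Corollary~\ref{cor:holder}).
\end{itemize}
These statements have two genuine limits. For deterministic directions, our condition is not necessary in every Banach space. Moreover, $s=q$ is not allowed in Theorem~\ref{thm:CK}.

\paragraph{Structure of the paper.}
Section~\ref{sec:type} relates sample spaces to a moment inequality. Section~\ref{sec:general} contains the existence theorem and its general converse. Section~\ref{sec:spaces} treats concrete spaces. The published results that we use are stated in Appendix~\ref{app:facts} and cited as (F1)--(F9). Appendix~\ref{app:examples} gives examples for the two limits above.

\paragraph{Notation.}
The dual of $U$ is $U^*$ and its closed unit ball is $B_U$. Independent symmetric signs are denoted by $\rho_1,\rho_2,\ldots$ The letter $K$ stands for a compact Hausdorff space, and $\M(K)=C(K)^*$ for its Radon measures. A probability measure $\nu$ is \emph{separable} if $L^1(\nu)$ is separable. We set $\exp(-1/0):=0$.

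\section{Sample spaces and type}\label{sec:type}

The following criterion is the operator form of \cite{HJP}.

\begin{proposition}\label{prop:type}
An enlargement $V$ of $U$ is a $p$-sample space if and only if there is $L>0$ such that
\begin{equation}\label{eq:type}
\E\Big\|\sum_{i=1}^n\xi_iu_i\Big\|_V\le L\Big(\sum_{i=1}^n\|u_i\|^p\Big)^{1/p},\qquad n\in\N,\quad u_1,\ldots,u_n\in U.
\end{equation}
\end{proposition}
\begin{proof}
By (F1), we may replace almost sure convergence by convergence in mean. Under \eqref{eq:type}, the partial sums of a $p/2$-nuclear series are Cauchy in mean. If \eqref{eq:type} fails, then for each $k$ there is a finite block with $\sum\|u_i\|^p\le2^{-k}$ and $\E\|\sum\xi_iu_i\|_V\ge1$. Concatenating these blocks gives a $p/2$-nuclear series that is not Cauchy in mean.
\end{proof}

Taking $n=1$ gives $\|u\|_V\le2L\|u\|$. All obstructions in Section~\ref{sec:spaces} come from the next consequence of \eqref{eq:type}.

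\begin{lemma}\label{lem:cube}
Assume \eqref{eq:type}, and let $m\in\N$ and $N=2^m$. For a map $u\colon\{-1,1\}^N\to B_U$, put $\hat u(j):=\E_\rho[\rho_ju(\rho)]$. Then
\[
\frac1N\sum_{j}\|\hat u(j)\|_V\le2L\,m^{-1/q}.
\]
\end{lemma}
\begin{proof}
Label the $N$ coordinates by $j=(j_1,\ldots,j_m)\in\{-1,1\}^m$. For $i\le m$, let $h^i\in\{-1,1\}^N$ have $j$-th coordinate $j_i$. With coordinatewise products, $\E_\rho[\rho_ju(h^i\rho)]=j_i\hat u(j)$. For $J:=(\sign\xi_1,\ldots,\sign\xi_m)$ we obtain
\[
\Big(\sum_{i=1}^m|\xi_i|\Big)\hat u(J)=\E_\rho\Big[\rho_J\sum_{i=1}^m\xi_iu(h^i\rho)\Big].
\]
The label $J$ is uniformly distributed and independent of $(|\xi_i|)_i$. Taking norms and expectations, and applying \eqref{eq:type} for each $\rho$, gives
\[
m\sqrt{2/\pi}\;\frac1N\sum_j\|\hat u(j)\|_V\le Lm^{1/p}.\qedhere
\]
\end{proof}

\section{Gaussian random fields on general Banach spaces}\label{sec:general}

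In this section, $U$ is an arbitrary Banach space. We assume neither a predual nor the approximation property.

\subsection{General theory}

\begin{definition}
Let $(\Gamma,\mu)$ be a measure space, not necessarily $\sigma$-finite. Let $(\eta_\gamma)_{\gamma\in\Gamma}$ be a family in $B_{U^*}$ such that $\gamma\mapsto\pair{\eta_\gamma}{u}$ is measurable for each $u\in U$ and vanishes almost everywhere only for $u=0$. We call $\mu$, together with this family, a \emph{$q$-admissible measure} for $U$ if
\begin{equation}\label{eq:adm}
M:=\sup_{u\in B_U}\int_\Gamma\exp\big(-|\pair{\eta_\gamma}{u}|^{-q}\big)\dd\mu(\gamma)<\infty.
\end{equation}
\end{definition}

Condition \eqref{eq:adm} is automatic for finite $\mu$, and it becomes weaker as $q$ increases. Admissible measures and sample spaces can both be pulled back along injective contractions. Their existence therefore passes to subspaces and is unaffected by renorming.

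For $s\ge1$, consider the convex function $\Phi_s(t):=(e^{|t|^s}-e)_+$ and the Orlicz norm
\[
\|f\|_{s,\mu}:=\inf\Big\{a>0:\int\Phi_s(f/a)\dd\mu\le1\Big\}.
\]
For a probability measure, this is a norm of the usual space $\exp L^s(\mu)$. We identify $u\in U$ with the function $\gamma\mapsto\pair{\eta_\gamma}{u}$. Since $\Phi_s$ vanishes on $[-1,1]$, we have $\|u\|_{s,\mu}\le\|u\|$. Hence the closure $U_{s,\mu}$ of $U$ in the Orlicz space is an enlargement.

\begin{theorem}\label{thm:main}
Let $\mu$ be a $q$-admissible measure for $U$. Then $U_{q,\mu}$ is a $p$-sample space, and every $p/2$-nuclear series \eqref{eq:theta} satisfies
\[
\E\Big\|\theta-\sum_{i\le n}\lambda_i^{1/2}\xi_i\phi_i\Big\|_{q,\mu}\le8(1+3M)\Big(\sum_{i>n}\lambda_i^{p/2}\Big)^{1/p},\qquad n\ge0.
\]
\end{theorem}
\begin{proof}
It suffices to prove \eqref{eq:type} with $L=8(1+3M)$. We first treat random signs. Let $u_1,\ldots,u_n$ be non-zero, and assume that the numbers $w_i:=\|u_i\|^p$ have sum one. Put $v_i:=u_i/\|u_i\|$ and
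\[
R(\gamma):=\sum_i\rho_i\pair{\eta_\gamma}{u_i},\qquad
\sigma(\gamma)^p:=\sum_i|\pair{\eta_\gamma}{u_i}|^p=\sum_iw_i|\pair{\eta_\gamma}{v_i}|^p\le1.
\]

Fix $\gamma$ with $\sigma=\sigma(\gamma)>0$. The indices with $|\pair{\eta_\gamma}{v_i}|^p\ge\sigma^p/2$ have total weight at least $\sigma^p/2$. Moreover, $q/p=q-1$ and $\sigma^p/2\ge\exp(-2\sigma^{-p})\ge\exp(-2^{q-1}\sigma^{-q})$. Therefore
\[
\sum_iw_i\exp\big(-|\pair{\eta_\gamma}{v_i}|^{-q}\big)\ge\frac{\sigma^p}{2}\exp(-2^{q-1}\sigma^{-q})\ge\exp(-2^q\sigma^{-q}).
\]
Integrating and using \eqref{eq:adm}, we get
\begin{equation}\label{eq:sigma}
\int\exp(-2^q\sigma^{-q})\dd\mu\le M.
\end{equation}

Keep $\gamma$ fixed and let $Z:=|R/(2\sigma)|^q$. Since $\log\cosh x\le\min\{|x|,x^2/2\}\le|x|^p$, we have $\E e^{tR/\sigma}\le e^{|t|^p}$. Markov's inequality with $t=\pm z^{1/p}$ yields $\mathbb P(Z>z)\le2e^{-z}$, and hence $\E e^{Z/2}\le3$. We always have $|R/8|^q\le Z/4$. On the event $|R|>8$ we also have $Z/4\ge4^{q-1}\sigma^{-q}\ge2^q\sigma^{-q}$. As $\Phi_q(R/8)$ vanishes off this event,
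\[
\E\,\Phi_q(R/8)\le\E\big[e^{Z/2}\big]\exp(-2^q\sigma^{-q})\le3\exp(-2^q\sigma^{-q}).
\]
The resulting bound also holds where $\sigma=0$. The expectation is a finite sum, so \eqref{eq:sigma} gives $\E\int\Phi_q(R/8)\dd\mu\le3M$. By convexity, $\|f\|_{q,\mu}\le1+\int\Phi_q(f)\dd\mu$ for every $f$. Thus $\E\|R\|_{q,\mu}\le L$, and by homogeneity
\[
\E\Big\|\sum_i\rho_iu_i\Big\|_{q,\mu}\le L\Big(\sum_i\|u_i\|^p\Big)^{1/p}
\]
for all $u_i\in U$. Finally, write $\xi_i=\rho_i|\xi_i|$ and condition on the moduli. Jensen's inequality and $\E|\xi_i|^p\le1$ give \eqref{eq:type}.
\end{proof}

\begin{remark}\label{rem:compare}
In the setting of Theorem~\ref{thm:KLS}, take $\Gamma=\N$ and $\mu(\{i\})=\beta_i$. Jensen's inequality gives $\|f\|_{L^1(\mu)}\le2\|f\|_{q,\mu}$. Hence $U_{2,\mu}\subset U_*$, and Theorem~\ref{thm:main} contains the first assertion of Theorem~\ref{thm:KLS}. We also have
\[
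|\pair{\eta_i}{u}|\le\big(\log(e+1/\beta_i)\big)^{1/q}\|u\|_{q,\mu},
\]
where \eqref{eq:weakstar} gives the factor $1/\beta_i$. The logarithm disappears as $p\to1$, in agreement with the second assertion. For a counting measure, the same computation gives $\sup_\gamma|\pair{\eta_\gamma}{u}|\le2\|u\|_{q,\mu}$.
\end{remark}

We will verify admissibility by counting large coordinates.

\begin{lemma}\label{lem:count}
Let $D_1,D_2,\ldots\subset B_{U^*}$ be sets whose union separates the points of $U$. Suppose that there are constants $A_n$ with
\begin{equation}\label{eq:count}
\#\{d\in D_n:|\pair{d}{u}|>\eps\}\le\exp(A_n\eps^{-q}),\qquad u\in B_U,\quad0<\eps\le1.
\end{equation}
Then there are $c_n\in(0,1]$ such that the counting measure on the family $(c_nd)_{n\in\N,\,d\in D_n}$ is $q$-admissible.
\end{lemma}
\begin{proof}
Grouping the functionals according to $2^{-k-1}<|\pair{d}{u}|\le2^{-k}$, we find
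\[
\sum_{d\in D_n}\exp\big(-|\pair{c_nd}{u}|^{-q}\big)\le\sum_{k\ge0}\exp\big((2^qA_n-c_n^{-q})2^{kq}\big).
\]
This is at most $2^{-n}$ if $c_n$ is small enough.
\end{proof}

\subsection{Finding an admissible measure}

We now recover an admissible measure from an enlargement. Call random vectors $\phi_1,\ldots,\phi_n\in B_U$ \emph{predictable} if each $\phi_i$ takes finitely many values and is a Borel function of $\xi_1,\ldots,\xi_{i-1}$. Then $\sum_i\xi_i\phi_i$ is an elementary stochastic integral. For deterministic $\phi_i$, the bound \eqref{eq:pred} below holds in every $p$-sample space.

\begin{theorem}\label{thm:converse}
For a Banach space $U$ and $1<p\le2$, consider the following statements.
\begin{enumerate}[(i),noitemsep]
\item $U$ has a $q$-admissible measure.
\item There are an enlargement $V$ and $L>0$ such that, for all $n$ and all predictable $\phi_1,\ldots,\phi_n$,
\begin{equation}\label{eq:pred}
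\E\Big\|\sum_{i=1}^n\xi_i\phi_i\Big\|_V\le Ln^{1/p}.
\end{equation}
\item $U$ has a $q$-admissible counting measure.
\end{enumerate}
For $p<2$, the three statements are equivalent. For $p=2$, we have (ii)$\Rightarrow$(iii)$\Rightarrow$(i), and (i) implies (ii) with $n^{1/2}\log(n+1)$ in place of $n^{1/2}$.
\end{theorem}

The functionals in (iii) will be supplied by the next lemma. Its proof is the usual induction on density from \cite{AL}, in which we keep track of basis constants.

\begin{lemma}\label{lem:basic}
Let $W$ be an absolutely convex, weakly compact subset of a Banach space, with closed linear span $E$. There are linearly ordered sets $D_n\subset W\setminus\{0\}$, $n\in\N$, whose union spans a dense subspace of $E$, such that
\begin{equation}\label{eq:basic}
\Big\|\sum_{j\le i}a_jd_j\Big\|\le3^n\Big\|\sum_{j\le N}a_jd_j\Big\|
\end{equation}
for all $d_1<\dots<d_N$ in $D_n$, all real $a_j$ and all $i\le N$.
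\end{lemma}
\begin{proof}
If $E$ is separable, sets with at most one element will do. Otherwise, assume the lemma for all smaller densities and take the projections $P_\zeta$ and $Q_\zeta=P_{\zeta+1}-P_\zeta$ from (F4). The set $\frac12Q_\zeta W$ is contained in $W$, is absolutely convex and weakly compact, and has closed span $Q_\zeta E$. The induction hypothesis provides sets $D_{\zeta,n}$ for it.

Put $D_1:=\emptyset$ and $D_{n+1}:=\bigcup_\zeta D_{\zeta,n}$, ordered first by $\zeta$ and then within each $D_{\zeta,n}$. Their union spans a dense subspace of $E$. Let $z=\sum_ja_jd_j$ with $d_j\in D_{n+1}$. An initial part of this sum that ends in $D_{\zeta,n}$ equals $P_\zeta z$ plus an initial part of $Q_\zeta z$. Its norm is at most $(1+2\cdot3^n)\|z\|\le3^{n+1}\|z\|$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:converse}]
The implication (iii)$\Rightarrow$(i) is trivial.

\emph{(ii)$\Rightarrow$(iii).} We may assume $\|u\|_V\le\|u\|$. Let $W\subset B_{U^*}$ consist of the restrictions to $U$ of the functionals in $B_{V^*}$.

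\emph{Step 1.} Let $N=2^m$, $d_1,\ldots,d_N\in W$ and $u_1,\ldots,u_N\in bB_U$ satisfy
\begin{equation}\label{eq:ladder}
\pair{d_j}{u_i}=\begin{cases}c_j,&j\le i,\\0,&j>i,\end{cases}\qquad\text{where }|c_j|\ge\eps.
\end{equation}
We claim that $m\le(4bL/\eps)^q$. We use a binary search, as in the mistake bound for threshold functions in online learning \cite{Lit}.

The vectors $v_i:=(2u_i-u_N)/(3b)$ lie in $B_U$. The value $\pair{d_j}{v_i}$ is $c_j/(3b)$ for $j\le i$ and $-c_j/(3b)$ for $j>i$. Start with $I_0:=\{1,\ldots,N\}$. At step $l$, let $i$ be the last element of the left half of $I_{l-1}$ and put $\phi_l:=v_i$. Let $I_l$ be the left half if $\xi_l>0$, and the right half otherwise. These vectors are predictable. If $I_m=\{j\}$, then
\[
\Big\|\sum_{l=1}^m\xi_l\phi_l\Big\|_V\ge\Big|\sum_{l=1}^m\xi_l\pair{d_j}{\phi_l}\Big|=\frac{|c_j|}{3b}\sum_{l=1}^m|\xi_l|.
\]
By \eqref{eq:pred}, $\eps m\sqrt{2/\pi}\le3bLm^{1/p}$, which proves the claim.

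\emph{Step 2.} Suppose that the inclusion $U\to V$ is not weakly compact. Then (F3), with the order of the first $N$ indices reversed, gives systems \eqref{eq:ladder} of every length with fixed $b$ and $\eps$. This contradicts Step~1. So the inclusion is weakly compact, and by Gantmacher's theorem so is its adjoint. The set $W$ is therefore relatively weakly compact. It is also weak* compact, hence weakly closed. Thus Lemma~\ref{lem:basic} applies to $W\subset U^*$. Since $W$ separates the points of $U$, so does the union of the resulting sets $D_n$.

\emph{Step 3.} Let $u\in B_U$, and let $d_1<\dots<d_N$ be $N=2^m$ elements of $D_n$ with $|\pair{d_j}{u}|>\eps$. By \eqref{eq:basic}, for each $i$ the functional
\[
\sum_{j\le N}a_jd_j\longmapsto\sum_{j\le i}a_j\pair{d_j}{u}
\]
is well defined on a finite-dimensional subspace of $U^*$ and has norm at most $3^n$. By Helly's theorem, it is represented by some $u_i\in U$ of norm at most $b:=3^n+1$. These vectors satisfy \eqref{eq:ladder}. By Step~1, the set in \eqref{eq:count} has at most $2^{1+(4bL/\eps)^q}$ elements. Lemma~\ref{lem:count} gives (iii).

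\emph{(i)$\Rightarrow$(ii).} Let $V$ be the completion of $U$ in the norm of $L^1(\mu)+L^\infty(\mu)$,
\[
\|f\|_V:=\inf_{a\ge0}\Big(a+\int(|f|-a)_+\dd\mu\Big).
\]
Clearly $\|f\|_V\le\|f\|_\infty$. The choice $a=\|f\|_r$ shows that $\|f\|_V\le2\|f\|_r$ for $1\le r<\infty$.

Fix $k\ge0$ and put $r:=2^{(k+1)q}$. Let $g_i(\gamma)$ equal $\pair{\eta_\gamma}{\phi_i}$ if this number has modulus in $(2^{-k-1},2^{-k}]$, and zero otherwise. By \eqref{eq:adm}, the support of $g_i$ has measure at most $Me^r$. Only finitely many supports occur, so Fubini's theorem applies. By (F2) and H\"older's inequality,
\[
\E\Big\|\sum_i\xi_ig_i\Big\|_r^r\le(2\sqrt r)^r\,n^{r/2-1}\sum_i\E\|g_i\|_r^r\le\big(2\sqrt{rn}\,2^{-k}\big)^rMe^r.
\]
Hence $\E\|\sum_i\xi_ig_i\|_V\le C\sqrt n\,2^{k(q/2-1)}$, where $C$ depends only on $q$ and $M$.

Let $k_0\ge0$ be the least integer with $2^{k_0q}\ge n$. We use the last estimate for $k<k_0$, and bound the values of modulus at most $2^{-k_0}$ in $L^\infty$. This gives
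\[
\E\Big\|\sum_{i=1}^n\xi_i\phi_i\Big\|_V\le C\sqrt n\sum_{0\le k<k_0}2^{k(q/2-1)}+n2^{-k_0}.
\]
The right-hand side is $O(n^{1/p})$ for $q>2$, and $O(\sqrt n\log(n+1))$ for $q=2$.
\end{proof}

Lemma~\ref{lem:basic} also gives a large class of examples; compare \cite{JTZ}.

\begin{corollary}\label{cor:super}
Every superreflexive Banach space has a $2$-sample space.
\end{corollary}
\begin{proof}
Apply Lemma~\ref{lem:basic} to the unit ball of the superreflexive space $U^*$. Suppose that $N$ elements of $D_n$ exceed $\eps$ in modulus at some $u\in B_U$. Then (F5) gives $\eps N\le C_nN^{1/r_n}$ with $r_n>1$. So \eqref{eq:count} holds with $q=2$, and Theorem~\ref{thm:main} applies.
\end{proof}

\section{Relevant spaces}\label{sec:spaces}

For the spaces in this section, deterministic directions suffice for the converse: a $p$-sample space exists if and only if Theorem~\ref{thm:main} provides one.

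\subsection{Sampling Radon measures}

\begin{theorem}\label{thm:measures}
For a compact Hausdorff space $K$, the following are equivalent.
\begin{enumerate}[(i),noitemsep]
\item $\M(K)$ has a $p$-sample space for some $p\in(1,2]$.
\item Every Radon probability measure on $K$ is separable.
\item $\M(K)$ has a $2$-admissible measure, and hence a $2$-sample space.
\end{enumerate}
\end{theorem}
\begin{proof}
(i)$\Rightarrow$(ii). Suppose that $\nu$ is not separable and that $V$ is a $p$-sample space for the subspace $U=L^1(\nu)$. By (F6), some set $A$ of positive measure carries uncountably many signs $r_\gamma$ that are independent and symmetric under the normalised measure on $A$. Extend them by zero. For some $\delta>0$, infinitely many of them satisfy $\|r_\gamma\|_V\ge\delta$. Choose $N=2^m$ of these and form the Riesz product
\[
u(\rho):=\mathbf 1_A\prod_{j=1}^N(1+\rho_jr_{\gamma_j}).
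\]
It is $2^N$ times the indicator of a set of measure $t_m:=2^{-N}\nu(A)$, and $\hat u(j)=r_{\gamma_j}$. Lemma~\ref{lem:cube} gives
\begin{equation}\label{eq:riesz}
\delta\le2L\,m^{-1/q}\max_\rho\|u(\rho)\|_U.
\end{equation}
Since $\|u(\rho)\|_{L^1}\le1$, this fails for large $m$.

(ii)$\Rightarrow$(iii). Let $(\nu_a)$ be a maximal family of mutually singular Radon probability measures. Then $\M(K)$ is the $\ell^1$-sum of the separable spaces $L^1(\nu_a)$. For each $a$, choose a separating sequence $(d_{a,n})_n$ in the unit ball of $L^1(\nu_a)^*$, and extend it by zero to the other summands. For $u\in B_{\M(K)}$ we have $\sum_a|\pair{d_{a,n}}{u}|\le1$. Hence the sets $D_n:=\{d_{a,n}\}_a$ satisfy \eqref{eq:count} with $q=2$.

The implication (iii)$\Rightarrow$(i) is Theorem~\ref{thm:main}.
\end{proof}

For example, (ii) holds for every scattered compact space, because all its Radon measures are atomic. It fails for an uncountable power of $[0,1]$.

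\subsection{Sampling continuous and H\"older functions}

Here we can compare the norms of Theorem~\ref{thm:main} with those of all other sample spaces. Measures on $K$ are used together with the family of point evaluations.

\begin{theorem}\label{thm:CK}
Let $V$ be a $p$-sample space for $C(K)$. Then there is a Radon probability measure $\mu$ of full support on $K$ such that, for every $s>q$ and some $C_s<\infty$,
\begin{equation}\label{eq:dom}
\|f\|_V\le C_s\|f\|_{s,\mu},\qquad f\in C(K).
\end{equation}
Conversely, if $\mu$ is a Radon probability measure of full support, then $\exp L^q(\mu)$ is a $p$-sample space for $C(K)$.
\end{theorem}
\begin{proof}
The last assertion follows from Theorem~\ref{thm:main}. For the first, scale the norm of $V$ so that $2L=1$ in \eqref{eq:type}. Then $\|f\|_V\le\|f\|_\infty$. For $m\in\N$, let
\[
\mathcal F_m:=\{f\in B_{C(K)}:\|f\|_V>2m^{-1/q}\}.
\]

We claim that every convex combination $h$ of functions $|f|$ with $f\in\mathcal F_m$ satisfies $\max h\ge4^{-m}$. Suppose not. Let $f_1,\ldots,f_N$, $N=2^m$, be independent random elements of $\mathcal F_m$, each taking finitely many values, with $\E|f_j|=h$. Put
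\[
g_j:=f_j\prod_{l<j}(1-|f_l|).
\]
The sum $\sum_j|g_j|$ telescopes to $1-\prod_j(1-|f_j|)\le1$. For every outcome, Lemma~\ref{lem:cube} applied to $u(\rho)=\sum_j\rho_jg_j$ gives
\[
\frac1N\sum_j\|g_j\|_V\le m^{-1/q}.
\]
On the other hand, $\E[g_j\mid f_j]=f_j(1-h)^{j-1}$ differs from $f_j$ by at most $N4^{-m}=2^{-m}$ in the supremum norm. Jensen's inequality gives $\E\|g_j\|_V>2m^{-1/q}-2^{-m}\ge m^{-1/q}$ for all $j$. This contradiction proves the claim.

If $\mathcal F_m$ is non-empty, we separate these convex combinations from the open convex set $\{g:\max g<4^{-m}\}$ by the Hahn--Banach theorem. That set contains all non-positive functions, so the separating functional is positive. After normalisation, we get a Radon probability measure $\mu_m$ with $\int|f|\dd\mu_m\ge4^{-m}$ for all $f\in\mathcal F_m$. If $\mathcal F_m$ is empty, let $\mu_m$ be any Radon probability measure. For $\mu:=\sum_m2^{-m}\mu_m$, we obtain
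\begin{equation}\label{eq:level}
\|f\|_\infty\le1,\quad\int|f|\dd\mu<8^{-m}\quad\Longrightarrow\quad\|f\|_V\le2m^{-1/q}.
\end{equation}
In particular, $\int|f|\dd\mu=0$ forces $f=0$, so $\mu$ has full support.

Now let $\|f\|_{s,\mu}\le1$, so that $\int e^{|f|^s}\dd\mu\le4$. Write $f$ as the finite sum of the continuous functions
\[
f^{(k)}:=\sign(f)\min\{(|f|-k)_+,1\},\qquad k\ge0.
\]
We have $\|f^{(k)}\|_V\le1$ and $\int|f^{(k)}|\dd\mu\le4e^{-k^s}$. For $k\ge3$, we can use \eqref{eq:level} with $m=\lfloor(k^s-2)/3\rfloor\ge k^s/7$. Therefore
\[
\|f\|_V\le3+2\sum_{k\ge3}(k^s/7)^{-1/q},
\]
which is finite for $s>q$.
\end{proof}

This gives an exact description of the spaces that accommodate all exponents $p<2$.

\begin{corollary}
An enlargement $V$ of $C(K)$ is a $p$-sample space for every $p\in(1,2)$ if and only if there is a Radon probability measure $\mu$ such that \eqref{eq:dom} holds for every $s>2$.
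\end{corollary}
\begin{proof}
A measure satisfying \eqref{eq:dom} has full support, so sufficiency follows from Theorem~\ref{thm:main} with $q=s$. For necessity, let $p_n\uparrow2$, take measures $\mu_n$ from Theorem~\ref{thm:CK}, and put $\mu:=\sum_n2^{-n}\mu_n$. Convexity of $\Phi_s$ gives $\|f\|_{s,\mu_n}\le2^n\|f\|_{s,\mu}$.
\end{proof}

Now let $X$ be a Euclidean cube, let $0<\alpha<1$, and let $U=\Lip(X^\alpha)$ be the space of $\alpha$-H\"older functions on $X$. Its predual is isomorphic to $\ell^1$ \cite[Thm.~8.49]{Wea}. Fix a normalised basis $(\eta_i)$ of the predual that is equivalent to the unit vector basis.

\begin{corollary}\label{cor:holder}
For every $p$-sample space $V$ of $\Lip(X^\alpha)$, there is an admissible probability measure $\mu$ such that $\|u\|_V\le C_s\|u\|_{s,\mu}$ for all $s>q$. If $\|\cdot\|_V$ is weak* lower semicontinuous on $\Lip(X^\alpha)$, as \eqref{eq:weakstar} is, then $\mu$ can be given by positive weights $\beta_i$ on the functionals $\eta_i$.
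\end{corollary}
\begin{proof}
The map $u\mapsto(\pair{\eta_i}{u})_i$ is an isomorphism onto $\ell^\infty$ for both the norm and the weak* topologies. We have $\ell^\infty=C(K)$, where $K$ is the Stone--\v Cech compactification of $\N$. So Theorem~\ref{thm:CK} gives the first assertion.

Choose positive weights $\beta_i\ge\mu(\{i\})/2$ with sum one. A finitely supported sequence $f$ satisfies $\|f\|_V\le C_s\|f\|_{s,\mu}\le2C_s\|f\|_{s,\beta}$. Every bounded sequence is the weak* limit of its truncations, and truncation does not increase $\|\cdot\|_{s,\beta}$. Lower semicontinuity completes the proof.
\end{proof}

\subsection{Sampling integrable functions and sequences}

Let $\nu$ be an atomless probability measure and $U$ a rearrangement-invariant Banach function space over $\nu$, in the sense of \cite{BS}. Its fundamental function is $F(t):=\|\mathbf 1_B\|_U$, where $\nu(B)=t$, and we normalise $F(1)=1$. If $\nu$ is separable, countably many functionals separate the points of $U$, and Theorem~\ref{thm:main} applies. Otherwise, $L^1(\nu)$ has no sample space, while $L^r(\nu)$ has one for every $r>1$ by Corollary~\ref{cor:super}. We now locate the transition.

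\begin{theorem}\label{thm:ri}
Let $\nu$ be atomless and non-separable. Then $U$ has a $p$-sample space if and only if it has a $q$-admissible measure, and this happens if and only if
\begin{equation}\label{eq:loglog}
\liminf_{t\to0}\frac{F(t)}{t\,(\log\log(1/t))^{1/q}}>0.
\end{equation}
\end{theorem}
\begin{proof}
Suppose that a $p$-sample space exists. The derivation of \eqref{eq:riesz} applies to $U$ and gives $F(t_m)/t_m\ge cm^{1/q}$ for some $c>0$, where $t_m=2^{-2^m}\nu(A)$. The function $F(t)/t$ is non-increasing by (F8), and $\log\log(1/t_{m+1})=O(m)$. Hence \eqref{eq:loglog} holds.

Conversely, assume \eqref{eq:loglog}. By (F8), there is $C$ such that every $f\in B_U$ satisfies $\int|f|\dd\nu\le1$ and
\begin{equation}\label{eq:ui}
\int_B|f|\dd\nu\le C(\log r)^{-1/q}\qquad\text{whenever }r\ge2\text{ and }\nu(B)\le e^{-r}.
\end{equation}
For each piece $A$ in (F6) and each $k\ge0$, let $D_{A,k}$ be the set of Walsh functions of degree $k$ on $A$, extended by zero. They act on $U$ by integration. These countably many sets lie in $B_{U^*}$ and together separate points. We verify \eqref{eq:count}, which is trivial for $k=0$.

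Let $k\ge1$, and suppose that $N$ functions $w_j\in D_{A,k}$ satisfy $|\int fw_j\dd\nu|>\eps$. With suitable signs, $h:=N^{-1}\sum_j\pm w_j$ satisfies $|h|\le1$ and $\int fh\dd\nu>\eps$. Hence $\int_B|f|\dd\nu\ge\eps/2$ for $B:=\{|h|>\eps/2\}$. Define $r$ by $r^k=\eps^2N/(4e^2)$. If $r\ge2$, then (F7) and Markov's inequality give
\[
\nu(B)\le\Big(\frac{2r^{k/2}}{\eps\sqrt N}\Big)^r=e^{-r},
\]
and \eqref{eq:ui} yields $\log r\le(2C/\eps)^q$. Whether or not $r\ge2$, we conclude that $N=4e^2\eps^{-2}r^k\le\exp(A_k\eps^{-q})$ for a suitable constant $A_k$. Lemma~\ref{lem:count} and Theorem~\ref{thm:main} finish the proof.
\end{proof}

For instance, the Orlicz space $L(\log\log L)^a$ over such a measure has a $2$-sample space exactly when $a\ge1/2$.

\begin{proposition}
Let $U$ have an unconditional basis $(e_\gamma)_{\gamma\in\Gamma}$ of any cardinality. Then $U$ has a $p$-sample space if and only if it has a $q$-admissible measure.
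\end{proposition}
\begin{proof}
Only necessity needs proof. We may assume that the basis is normalised and $1$-unconditional. Given a $p$-sample space $V$, let $D_n$ consist of the coefficient functionals $e_\gamma^*$ with $\|e_\gamma\|_V\ge1/n$. Suppose that $2^m$ of these exceed $\eps$ in modulus at $u\in B_U$. Obtain $u(\rho)$ from $u$ by multiplying these coefficients by the signs $\rho_j$. Then $\hat u(j)=\pair{e_{\gamma_j}^*}{u}e_{\gamma_j}$, and Lemma~\ref{lem:cube} gives $\eps/n\le2Lm^{-1/q}$. This implies \eqref{eq:count}.
\end{proof}

We return to the question on second preduals. For the bidual of the continuous functions, not even the first assertion of Theorem~\ref{thm:KLS} has an analogue, whatever norm is used.

\begin{corollary}
Let $\Omega\subset\R^n$ be compact and uncountable. Then $C^{**}(\Omega)$ has no $p$-sample space for any $p\in(1,2]$.
\end{corollary}
\begin{proof}
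For $x\in\Omega$, let $e_x\in\M(\Omega)^*$ be the functional $\nu\mapsto\nu(\{x\})$. Every finite sum $\sum_j\rho_je_{x_j}$ over distinct points has norm one. In any enlargement $V$, infinitely many $e_x$ satisfy $\|e_x\|_V\ge\delta$ for some $\delta>0$. For large $m$, this is incompatible with Lemma~\ref{lem:cube}.
\end{proof}

\section{Outlook}

\paragraph{The nuclear endpoint.}
For $p=2$, the necessary and the sufficient part of Theorem~\ref{thm:converse} differ by a logarithm. We do not know an exact criterion for \eqref{eq:pred} in this case.

\paragraph{Non-trivial type.}
Does every Banach space of non-trivial type have a $2$-sample space? The proof of Corollary~\ref{cor:super} depends on weak compactness and does not decide this.

\paragraph{Functionals from the predual.}
The functionals in the proof of Theorem~\ref{thm:measures} lie in $\M(K)^*$. It would be useful to know for which $K$ they can be chosen in $C(K)$.

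\appendix
\section{Facts from probability and Banach space theory}\label{app:facts}

\begin{enumerate}[label=(F\arabic*)]
\item A series $\sum_i\xi_iv_i$ in a Banach space converges almost surely if and only if it converges in mean \cite{LT}.

\item If $g$ is a bounded predictable process on a bounded interval and $B$ is a Brownian motion, then $\|\int g\dd B\|_r\le2\sqrt r\,\|(\int g^2\dd t)^{1/2}\|_r$ for $r\ge2$ \cite{CK}. We use this with $\xi_i=B_i-B_{i-1}$.

\item If $T\colon U\to V$ is bounded and not weakly compact, there are bounded sequences $(u_i)$ in $U$ and $(v_j^*)$ in $V^*$ such that $\pair{v_j^*}{Tu_i}$ equals $1$ for $i\le j$ and $0$ for $i>j$ \cite[Sec.~8]{LP}.

\item Let $E$ be the closed span of an absolutely convex, weakly compact set $W$, and let its density $\kappa$ be uncountable. There are projections $(P_\zeta)_{0\le\zeta\le\kappa}$ on $E$ of norm at most one, with $P_0=0$, $P_\zeta P_{\zeta'}=P_{\min\{\zeta,\zeta'\}}$ and $P_\zeta W\subset W$. The spaces $(P_{\zeta+1}-P_\zeta)E$, $\zeta<\kappa$, have density less than $\kappa$ and together span a dense subspace of $E$. See \cite{AL} and \cite[Ch.~13]{FHHMZ}.

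\item For a superreflexive space and $b\ge1$, there are $r>1$ and $C$ such that $\|\sum_{j\le N}\pm d_j\|\le CN^{1/r}$ for every finite basic sequence $(d_j)$ in the unit ball with basis constant at most $b$ \cite{Jam}.

\item A probability space splits into countably many pieces, each of which is an atom or has, after normalisation, the measure algebra of $\{-1,1\}^\Gamma$ for some infinite $\Gamma$ \cite{Mah}. If the measure is not separable, some $\Gamma$ is uncountable.

\item A Walsh function of degree $k$ is a product of $k$ distinct coordinates on $\{-1,1\}^\Gamma$. A linear combination $h$ of such functions satisfies $\|h\|_r\le r^{k/2}\|h\|_2$ for $r\ge2$ \cite{Bon}.

\item For a rearrangement-invariant space $U$ over an atomless probability measure $\nu$, the function $t/F(t)$ is non-decreasing, and $\int_B|f|\dd\nu\le\|f\|_U\,t/F(t)$ whenever $\nu(B)=t$ \cite[Ch.~2, Sec.~5]{BS}.

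\item A Banach space with a bounded linear injection into some $c_0(\Gamma)$ has an equivalent strictly convex norm \cite{Day}.
\end{enumerate}

\section{Two examples}\label{app:examples}

\begin{example}[The exponent $s=q$ is not allowed in Theorem~\ref{thm:CK}]
For $k\ge1$, put $N_k:=2^{\lceil2^{kq+1}\rceil}$, so that $\exp(2^{kq})\le N_k\le\exp(3\cdot2^{kq})$. Let $K$ be the one-point compactification of a disjoint union of copies $G_{k,l}$ of $\{-1,1\}^\N$, where $k\ge1$ and $l\in\mathbb Z/N_k\mathbb Z$. For $j\in\N$, let $r_{j,k}\in C(K)$ be the $j$-th coordinate on $G_{k,\,j\bmod N_k}$ and zero elsewhere. Let $d_{j,k}(f)$ be the mean of $fr_{j,k}$ over that copy, and put $d_j:=\sum_k2^{-k}d_{j,k}$.

For $\|f\|_\infty\le1$, Bessel's inequality gives $\sum_jd_{j,k}(f)^2\le N_k$. If $|d_j(f)|>2^{1-n}$, then $|d_{j,k}(f)|>2^{-n}$ for some $k\le n$. This happens for at most $n4^nN_n$ indices $j$. Hence $D_1:=\{d_j\}_j$ satisfies \eqref{eq:count}. Add the evaluations at a dense sequence of points as singletons $D_2,D_3,\ldots$ By Lemma~\ref{lem:count}, Theorem~\ref{thm:main} and Remark~\ref{rem:compare}, there is a $p$-sample space with $\|f\|_V\ge c\sup_j|d_j(f)|$ for some $c>0$.

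Fix $n$ and let $f_j:=\sum_{k\le n}2^kr_{j,k}$. Then $d_j(f_j)=n$, so $\|f_j\|_V\ge cn$. Since $N_k$ divides $N_n$ for $k\le n$, we have $N_n^{-1}\sum_{j\le N_n}\exp(|f_j|^q)\le2$ everywhere on $K$. For any probability measure $\mu$, some $j$ therefore has $\|f_j\|_{q,\mu}\le1$. As $n$ is arbitrary, \eqref{eq:dom} fails for $s=q$.
\end{example}

\begin{example}[A $2$-sample space without an admissible measure]
Order $\Lambda:=\{0,1\}^{\omega_1}$ lexicographically. Let $U$ be the Banach space of functions $u\colon\Lambda\to\R$ that vanish at the least point and satisfy
\[
\|u\|^2:=\sup_{x_0<\dots<x_m}\sum_l|u(x_l)-u(x_{l-1})|^2<\infty.
\]
Given $u_1,\ldots,u_n\in U$, let $w(x)$ be the sum over $i$ of the corresponding suprema taken over points $\le x$. Then $\sum_i|u_i(y)-u_i(x)|^2\le w(y)-w(x)$ for $x<y$. The Sudakov--Fernique comparison with Brownian motion at the times $w(x)$ gives
\[
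\E\Big\|\sum_i\xi_iu_i\Big\|_\infty\le2\Big(\sum_i\|u_i\|^2\Big)^{1/2}.
\]
So $\ell^\infty(\Lambda)$ is a $2$-sample space.

Suppose that $U$ has a $q$-admissible measure. We may take $q>2$. Theorem~\ref{thm:converse} then gives an injection into some $c_0(\Gamma)$, and (F9) gives an equivalent strictly convex norm $\|\cdot\|'$. We exclude this by an exhaustion argument in the manner of \cite{Day}.

For a $0$--$1$ sequence $\sigma$ of countable ordinal length, let $I_\sigma$ be the interval of its extensions. Let $A_\sigma\subset B_U$ consist of the non-decreasing functions with dense range in $[0,1]$ that equal $0$ up to $\min I_\sigma$ and $1$ from $\max I_\sigma$ on. This set is convex. It has more than one element: it contains the function that reads the next $\omega$ digits after $\sigma$ as a binary number, and also the square of that function.

Let $u\in A_\sigma$, $\eta\in U^*$ and $\eps>0$. We claim that $\eta>\pair{\eta}{u}-\eps$ on $A_\tau$ for some extension $\tau$ of $\sigma$. Suppose not, and fix $n$. An order interval of $\Lambda$ with at least three points contains some $I_\tau$. So for each $i\le n$, there is $I_{\tau_i}\subset I_\sigma$ on which $(i-1)/n<u<i/n$. Pick $v_i\in A_{\tau_i}$ with $\pair{\eta}{v_i}\le\pair{\eta}{u}-\eps$, and let $v$ be their average. Then $|v-u|\le1/n$, and $v-u$ has total variation at most $2$. Hence $\|v-u\|^2\le4/n$. For large $n$, this contradicts $\pair{\eta}{v}\le\pair{\eta}{u}-\eps$.

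Apply the claim with $u$ of almost maximal norm $\|u\|'$ in $A_\sigma$ and with $\eta$ a norming functional for $u$. We obtain successive extensions $\sigma_1,\sigma_2,\ldots$ such that
\[
\inf_{A_{\sigma_{n+1}}}\|\cdot\|'\ge\sup_{A_{\sigma_n}}\|\cdot\|'-1/n.
\]
Their union $\sigma$ has countable length, and $A_\sigma\subset\bigcap_nA_{\sigma_n}$. Thus $\|\cdot\|'$ is constant on the convex set $A_\sigma$, which contradicts strict convexity. In particular, predictable directions cannot be replaced by deterministic ones in Theorem~\ref{thm:converse}.
\end{example}

\end{document}
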